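# A Short Convergence Proof for a Hybrid Conjugate Gradient Method with Dong's Steplength Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Liu, Du, and Dong showed that a hybrid Dai-Yuan method with Dong's steplength rule satisfies $\liminf\|g_k\|=0$ when the objective is bounded below on the initial level set and its gradient is Lipschitz continuous and $\mu_k$-monotone on each search segment. We give a short, self-contained proof in which one triangle inequality replaces the Zoutendijk condition and the Dai-Yuan recursion for squared norms. With the other assumptions kept, the same idea weakens Lipschitz continuity to uniform continuity on the level set.

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. We seek a solution of

$$g(x)=0. \tag{1}$$

Starting from $x_0$ and $d_0=-g_0$, a conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{2}$$

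where $g_k=g(x_k)$ and $\alpha_k>0$. Write $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. The Dai-Yuan (DY) parameter [1] and the Hestenes-Stiefel (HS) parameter [2] are

$$\beta_{k+1}^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_{k+1}^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}. \tag{3}$$

In [3], Dai and Yuan combined them into

$$\beta_{k+1}=\max\{0,\min\{\beta_{k+1}^{\rm DY},\beta_{k+1}^{\rm HS}\}\} \tag{4}$$

and analyzed the resulting method under the Wolfe conditions.

Later, Dong [4] introduced a backtracking rule that evaluates only gradients. Huang, Liu, Du, and Dong [5] paired it with (4) and named the method MDYHS+. Their main result [5, Theorem 9] is that

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{5}$$

if $f$ is bounded below on the initial level set and $g$ is Lipschitz continuous and $\mu_k$-monotone on each search segment. Here $\mu_k$ is the curvature estimate used by the rule.

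The proof in [5] has two stages. First, a case distinction on $\sum\alpha_k$ shows that either (5) or the Zoutendijk condition

$$\sum_{k\ge0}\frac{(g_k^Td_k)^2}{\|d_k\|^2}<\infty \tag{6}$$

holds. The second stage is omitted there, with a reference to [1]. In that argument one squares the recursion for $d_k$, rescales, and completes a square. If (5) fails, this gives $\|d_k\|^2/(g_k^Td_k)^2=O(k)$, so (6) contradicts the divergence of the harmonic series. The analyses of (4) in [3, 6] follow the same pattern. More recently, in vector optimization, Lucambio Pérez and Prudente [7, Theorem 4.3] controlled the directions by an infinite product that converges because the total decrease of the objective is finite. Their proof also passes through squared norms, an $O(k)$ bound, and (6).

This paper takes a more direct route. The classical argument uses the bound $\beta_k\le\beta_k^{\rm DY}$ and ignores the HS term in (4). Using both, we show by the triangle inequality that $\|d_k\|/|g_k^Td_k|$ stays *bounded* if (5) fails. A single rejected trial step then gives a contradiction. The case distinction, condition (6), the squared recursion, and the harmonic series all disappear.

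Several ingredients are known. The descent estimates and the estimate for a rejected step come from [4, 5] and are proved again here. The ratio $\beta_k/\beta_k^{\rm DY}$ is taken from [3], and the convergent product is a discrete Gronwall argument, as in [7]. That HS-type parameters are small after short steps is the idea behind Property (\*) of Gilbert and Nocedal [8] and the hybrid methods of Dai [9]. To our knowledge, the new point is the estimate (17) below, which turns this idea into a bound on $\|d_k\|/|g_k^Td_k|$.

Section 2 fixes the assumptions, and Section 3 states the algorithm and contains the proof. Section 4, on which that proof does not depend, examines the assumptions. Section 5 concludes.

## 2. Preliminaries

**Assumption 1.** (a) The function $f$ is bounded below on $\mathscr L=\{x: f(x)\le f(x_0)\}$.

(b) There are $L>0$ and a set $X$, containing the points at which the algorithm evaluates $g$, such that

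$$\|g(x)-g(y)\|\le L\|x-y\|,\qquad x,y\in X. \tag{7}$$

**Definition 2.** For $\mu\in R$, we call $g$ *$\mu$-monotone* on a set $S$ if

$$(g(x)-g(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad x,y\in S. \tag{8}$$

**Lemma 3** (Dong [4]). *If $\alpha>0$ and $g$ is $\mu$-monotone on the segment from $x$ to $x+\alpha d$, then*

$$f(x+\alpha d)-f(x)\le\alpha\Big(g(x+\alpha d)^Td-\tfrac12\mu\alpha\|d\|^2\Big). \tag{9}$$

*Proof.* By (8), $g(x+ad)^Td\le g(x+\alpha d)^Td-\mu(\alpha-a)\|d\|^2$ for $0\le a\le\alpha$. Integrate over $a$. □

## 3. Algorithm and Its Convergence

Throughout, we write $q_k=-g_k^Td_k$.

**Algorithm 4** (MDYHS+ [5]).

*Step 0.* Take $x_0\in R^n$ and $\sigma,t\in(0,1)$. Put $d_0=-g_0$, $\alpha_{-1}=1$, and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise compute

$$\mu_k=\frac{(g(x_k+\alpha_{k-1}d_k)-g_k)^Td_k}{\alpha_{k-1}\|d_k\|^2}, \tag{10}$$

$$\rho_k=\max\left\{10^{-9},\ \frac{\min\{10^9,\,q_k/\|g_k\|^2\}}{\max\{10^{-9},|\mu_k|\}}\,\frac{\|g_k\|^2}{\|d_k\|^2}\right\}. \tag{11}$$

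Let $\alpha_k$ be the first $\alpha$ in the list $\rho_k,\rho_kt,\rho_kt^2,\ldots$ that satisfies

$$g(x_k+\alpha d_k)^Td_k+\tfrac12\max\{-\mu_k,0\}\,\alpha\|d_k\|^2\le-\sigma q_k. \tag{12}$$

*Step 2.* Compute $x_{k+1}$ and $d_{k+1}$ from (2) and (4), increase $k$ by one, and return to Step 1.

*Remark 5.* Formula (4) is undefined when $d_k^Ty_k=0$, and we then put $\beta_{k+1}=0$. We have set the stopping tolerance to zero, and we assume from now on that $g_k\ne0$ for all $k$, since otherwise (1) has been solved. With a positive tolerance, (5) means that the algorithm terminates.

As in [5, Theorem 8], we impose the following condition.

> **(M)** For every $k$, the gradient $g$ is $\mu_k$-monotone on $\{x_k+\alpha d_k:0\le\alpha\le\rho_k\}$.

**Lemma 6.** *Under Assumption 1(a) and (M), Algorithm 4 is well defined, its iterates lie in $\mathscr L$, and*

$$q_k\ge\|g_k\|^2\quad\text{for all }k,\qquad \sum_{k\ge0}\alpha_kq_k<\infty. \tag{13}$$

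*Proof.* We have $q_0=\|g_0\|^2$. If $q_k>0$, the left side of (12) tends to $-q_k<-\sigma q_k$ as $\alpha\to0$, so $\alpha_k$ exists. By (12), $g_{k+1}^Td_k<0$, whence $q_{k+1}=\|g_{k+1}\|^2-\beta_{k+1}g_{k+1}^Td_k\ge\|g_{k+1}\|^2>0$. Finally, (9) and (12) give $\sigma\alpha_kq_k\le f(x_k)-f(x_{k+1})$. Thus the iterates stay in $\mathscr L$, and the series converges by telescoping. □

**Theorem 7** ([5, Theorem 9]). *Under Assumption 1 and (M), Algorithm 4 satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that $\|g_k\|\ge\gamma>0$ for all $k$, so that $q_k\ge\gamma^2$.

Put $\theta_k=\beta_{k+1}d_k^Ty_k/\|g_{k+1}\|^2$. Either $\beta_{k+1}=\theta_k=0$, or $\beta_{k+1}>0$. In the latter case $d_k^Ty_k>0$ and $\theta_k=\min\{1,\ g_{k+1}^Ty_k/\|g_{k+1}\|^2\}$. Hence

$$0\le\theta_k\le1,\qquad \theta_k\|g_{k+1}\|\le\|y_k\|. \tag{14}$$

Since $g_{k+1}^Td_k=d_k^Ty_k-q_k$, we also have

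$$q_{k+1}=(1-\theta_k)\|g_{k+1}\|^2+\beta_{k+1}q_k. \tag{15}$$

We claim that

$$\|d_k\|\le M_kq_k,\qquad\text{where}\quad M_k=\frac1\gamma\prod_{i<k}\Big(1+\frac{L\alpha_iq_i}{\gamma^2}\Big). \tag{16}$$

For $k=0$ this says $\|g_0\|\le\|g_0\|^2/\gamma$. Assume it for $k$. Because $M_k\|g_{k+1}\|\ge1$, the triangle inequality and (15) yield

$$\begin{aligned}\|d_{k+1}\|&\le\theta_k\|g_{k+1}\|+(1-\theta_k)\|g_{k+1}\|+\beta_{k+1}\|d_k\|\\ &\le\theta_k\|g_{k+1}\|+M_kq_{k+1}.\end{aligned} \tag{17}$$

Moreover,

$$\theta_k\|g_{k+1}\|\le\|y_k\|\le L\alpha_k\|d_k\|\le M_kL\alpha_kq_k\le M_kq_{k+1}\frac{L\alpha_kq_k}{\gamma^2}.$$

This proves (16). By (13) the product converges, so $\|d_k\|\le Mq_k$ for all $k$, with a constant $M$.

By (13) again, $\alpha_k\le\alpha_kq_k/\gamma^2\to0$, whereas $\rho_k\ge10^{-9}$. So for large $k$ the trial point $z_k=x_k+t^{-1}\alpha_kd_k$ was rejected by (12), that is,

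$$(1-\sigma)q_k<(g(z_k)-g_k)^Td_k+\frac1{2t}\max\{-\mu_k,0\}\,\alpha_k\|d_k\|^2. \tag{18}$$

By (7) and (10), $|\mu_k|\le L$, and the right side of (18) is at most

$$\frac{3L}{2t}\alpha_k\|d_k\|^2\le\frac{3LM^2}{2t}\,\alpha_kq_k^2.$$

Thus $\alpha_kq_k>2t(1-\sigma)/(3LM^2)$ for all large $k$, contrary to (13). □

## 4. Discussion of the Assumptions

*4.1. The Lipschitz Condition.* The set $X$ is left unspecified in [5]. Assumption 1(b) reflects its use there, in inequality (39) of that paper. The next result covers every choice of $X$ that contains the iterates, including $X=\mathscr L$, and needs no Lipschitz constant. Non-Lipschitz gradients were treated in [10] for a different, specially truncated parameter. Here the method is left unchanged.

**Theorem 8.** *Let Assumption 1(a) and (M) hold. If $g$ is uniformly continuous on $\mathscr L$, or merely on the set of iterates, then Algorithm 4 satisfies $\liminf_{k\to\infty}\|g_k\|=0$.*

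*Proof.* Suppose again that $\|g_k\|\ge\gamma>0$ for all $k$. Relations (14), (15), and (18) were obtained without (7). Choose $\delta>0$ such that $\|y_k\|\le\gamma/2$ whenever $\alpha_k\|d_k\|\le\delta$. We prove $\|d_k\|\le M_kq_k$ by induction, now with

$$M_k=\frac2\gamma\prod_{i<k}\Big(1+\frac{\alpha_iq_i}{\gamma\delta}\Big).$$

The bound is clear for $k=0$. Assume it for $k$.

If $\alpha_k\|d_k\|\le\delta$, then $\theta_k\le1/2$ by (14), so $\|g_{k+1}\|\le M_k(1-\theta_k)\|g_{k+1}\|^2$. The triangle inequality and (15) give $\|d_{k+1}\|\le M_kq_{k+1}$.

If $\alpha_k\|d_k\|>\delta$, then $M_k\alpha_kq_k>\delta$, so

$$\theta_k\|g_{k+1}\|\le\frac{q_{k+1}}\gamma\le M_kq_{k+1}\frac{\alpha_kq_k}{\gamma\delta}.$$

The estimate (17), which remains valid, gives $\|d_{k+1}\|\le M_{k+1}q_{k+1}$.

Hence $\|d_k\|\le Mq_k$ for a constant $M$, and $\sum\alpha_k\|d_k\|<\infty$ by (13). Therefore $x_k$ and $z_k$ converge to a common limit.

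As $\alpha_k\to0$, there are infinitely many $k$ with $\alpha_k<\alpha_{k-1}<10^{-9}$. For these $k$, condition (M) gives

$$(g(x_k+\alpha_{k-1}d_k)-g_{k+1})^Td_k\ge\mu_k(\alpha_{k-1}-\alpha_k)\|d_k\|^2.$$

Together with (10), this shows that $y_k^Td_k\le\mu_k\alpha_k\|d_k\|^2$, and so $\max\{-\mu_k,0\}\,\alpha_k\|d_k\|\le\|y_k\|$. Dividing (18) by $\|d_k\|$, we obtain for these $k$

$$\frac{1-\sigma}{M}<\|g(z_k)-g_k\|+\frac{\|y_k\|}{2t}.$$

The right side tends to zero because $g$ is continuous on $R^n$, a contradiction. □

*4.2. The Monotonicity Condition.* Condition (M) is stated in [5, Theorem 8] but not repeated in [5, Theorem 9]. It cannot simply be dropped. Take $n=1$, $f(x)=-\sin(2\pi x)/(2\pi)$, and $x_0=0$. Assumption 1 holds with $X=R$, and $g=-1$ at every integer. With the convention of Remark 5, induction gives $d_k=1$, $\mu_k=0$, and $\alpha_k=\rho_k=10^9$. Thus $|g_k|=1$ for all $k$.

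## 5. Conclusions

The convergence theorem for MDYHS+ follows, under its original hypotheses, from the usual descent estimates, one triangle inequality, and one rejected trial step. If $f$ is bounded below on the level set and (M) holds, uniform continuity of the gradient on that set is already sufficient. The argument uses both upper bounds in (4), so, unlike the classical one, it does not apply to the pure DY parameter.

## References

[1] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, no. 1, pp. 177–182, 1999.

[2] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 409–436, 1952.

[3] Y. H. Dai and Y. Yuan, "An efficient hybrid conjugate gradient method for unconstrained optimization," *Annals of Operations Research*, vol. 103, pp. 33–47, 2001.

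[4] Y. Dong, "A practical PR+ conjugate gradient method only using gradient," *Applied Mathematics and Computation*, vol. 219, no. 4, pp. 2041–2052, 2012.

[5] Y.-Y. Huang, S.-Y. Liu, X.-W. Du, and X.-L. Dong, "A globally convergent hybrid conjugate gradient method and its numerical behaviors," *Journal of Applied Mathematics*, vol. 2013, Article ID 147025, 2013.

[6] H. Sakai and H. Iiduka, "Hybrid Riemannian conjugate gradient methods with global convergence properties," arXiv:2002.01644, 2020.

[7] L. R. Lucambio Pérez and L. F. Prudente, "On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization," arXiv:2611.37617, 2026.

[8] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, no. 1, pp. 21–42, 1992.

[9] Y. H. Dai, "A family of hybrid conjugate gradient methods for unconstrained optimization," *Mathematics of Computation*, vol. 72, pp. 1317–1328, 2003.

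[10] B. Li, T. Ni, and Z. Zhang, "A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient," arXiv:2204.07930, 2022.
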